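\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\UB}{\mathit{UB}}

\title{Fast Inference in Large Margin Sigmoid Belief Networks:\\ A Proof by Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact structured prediction is intractable on general graphs. Miao and Rao showed that for a large margin sigmoid belief network with $K$ labels and expected loss $\mathcal L$, branch-and-bound search nevertheless finds an optimal prediction within $O(K^S)$ states with probability at least $1-\mathcal L/S$, for every $S\ge1$. In this paper, we replace the combinatorial part of their proof by one inequality. When the weights are multiplied by $\ln K$, the network itself gives probability more than $1/(eK^S)$ to every path that the search follows, so there are fewer than $eK^S$ paths. Clipping the margins in the same argument improves the bound to $eK^{S/2}$, and the factor $1/2$ in the exponent cannot be lowered.

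\medskip\noindent\textbf{Keywords} Structured Prediction $\cdot$ Sigmoid Belief Networks $\cdot$ Exact Inference
\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning tasks, such as annotating an image, call for $K$ interdependent binary decisions. The best of the $2^K$ joint answers can be found efficiently when the dependency graph has small \emph{tree-width}. On dense graphs, one usually settles for approximate inference.

\citet{MR10} introduced \emph{large margin sigmoid belief networks} (LMSBNs) to avoid this choice. Their main result (Theorem~9 of that paper) states that a \emph{branch-and-bound} (BB) search is fast and exact on any directed acyclic graph, with a probability controlled by the expected loss. Their proof, the only one we know, is already short. It separates the branches into left and right ones and shows that each right branch costs at least $1$. It then counts paths by the positions of their right branches, estimates the resulting sum of binomial coefficients, and applies the \emph{Markov inequality}.

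In this paper, we keep only the last step. The two kinds of branches, the enumeration and the binomial estimate are replaced by the fact that the probabilities in a belief network add up to one. The network that we use is the given one, with its weights multiplied by $\ln K$.

Section~\ref{sec:model} recalls the model and the algorithm, proves the theorem, and then gives two refinements. Section~\ref{sec:related} discusses the earlier work on which the argument draws.

\section{Large Margin Sigmoid Belief Networks}\label{sec:model}

Let $\x$ be an input. A \emph{state} is a label vector $\y\in\{-1,+1\}^K$, with the labels numbered in a topological order of the graph. The \emph{margin} of label $i$ is
\[
z_i=y_i\sum_j w_{ij}\,\phi_{ij}(\x,y_1,\dots,y_{i-1}),
\]
where the $\phi_{ij}$ are arbitrary real features. This covers every directed acyclic graph and cliques of every order.

\begin{defn}[\citealp{Neal92}]
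The \emph{sigmoid belief network} (SBN) with weights $\w$ draws the labels in order, giving the value $y_i$ conditional probability $1/(1+e^{-z_i})$.
\end{defn}

The two conditional probabilities add up to one because $z_i$ changes sign with $y_i$.

\begin{defn}[\citealp{MR10}]
The LMSBN with weights $\w$ predicts a state $\hat\y$ that minimizes
\[
L(\x,\y,\w)=\sum_{i=1}^K[1-z_i]_+,\qquad [t]_+=\max(0,t).
\]
Its \emph{expected loss} under a distribution $\mathcal D$ of pairs $(\x,\y)$ is $\mathcal L(\w)=\E_{\mathcal D}[L(\x,\y,\w)]$.
\end{defn}

\subsection{Inference Algorithm}\label{sec:bb}

A \emph{prefix} $v=(y_1,\dots,y_k)$ determines the first $k$ margins, and hence the partial loss $U(v)=\sum_{i\le k}[1-z_i]_+$. Algorithm~\ref{alg:bb} is the search of Miao and Rao in recursive form.\footnote{Their pseudocode backtracks when both branches have been tried. As their description of the search requires, we read this as happening after the second branch has been explored.} It visits only prefixes with $U(v)<S$.

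\begin{algorithm}[ht]
\caption{BB inference with cutoff $S\ge1$}\label{alg:bb}
Set $\UB\leftarrow S$ and call \textsc{Visit} on the empty prefix. Return $\hat\y$ if it has been set.

\smallskip
\textsc{Visit}$(v)$:
\begin{algorithmic}[1]
\IF{$v$ has length $K$}
  \STATE $\hat\y\leftarrow v$, \ $\UB\leftarrow U(v)$
\ELSE
  \FOR{both extensions $v'$ of $v$ by one label, larger margin first}
    \IF{$U(v')<\UB$}
      \STATE \textsc{Visit}$(v')$
    \ENDIF
  \ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

A \emph{path} of the search is a visited prefix with no visited proper extension. Thus the paths are the visited states together with the abandoned attempts, and no path is a prefix of another. The following is the theorem of Miao and Rao, with an explicit constant.

\begin{thm}\label{thm:main}
Let $S\ge1$ be real. On every input, the BB algorithm follows fewer than $eK^S$ paths, and in particular visits $O(K^S)$ states. It returns an optimal state with probability at least $1-\mathcal L(\w)/S$ over $\mathcal D$.
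\end{thm}

\begin{proof}
Fix $\x$, and let $P(v)$ be the probability that a sample from the SBN with weights $\w\ln K$ begins with $v$. Both $1$ and $K^{1-z}$ are at most $K^{[1-z]_+}$, so every visited prefix $v=(y_1,\dots,y_k)$ satisfies
\begin{equation}\label{eq:key}
\frac1{P(v)}=\prod_{i\le k}\Bigl(1+\frac{K^{1-z_i}}K\Bigr)\le\Bigl(1+\frac1K\Bigr)^{K}K^{U(v)}<eK^S .
\end{equation}
The paths are disjoint events, so there are fewer than $eK^S$ of them.

Extending a prefix never decreases $U$, so the search discards only states whose loss is at least the current $\UB$. It therefore returns an optimal state whenever some state has loss below $S$. By the Markov inequality, the true label vector is such a state with probability at least $1-\mathcal L(\w)/S$.
\end{proof}

The scale $\ln K$ is easy to motivate. With weights $\beta\w$, $\beta\ge0$, the same calculation gives the bound $(1+e^{-\beta})^Ke^{\beta S}$. The choice $\beta=\ln K$ makes the first factor bounded and the second polynomial. The directed structure enters through the product formula for $P(v)$, which has no partition function.

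\subsection{Tighter Bounds}\label{sec:tight}

The proof of Theorem~\ref{thm:main} does not depend on this section. Like the original proof, it counts paths. One may also wish to charge the search for every intermediate prefix. Estimating the product in Equation~\ref{eq:key} slightly better shows that $O(K^S)$ still holds under this stricter accounting.

\begin{rem}\label{rem:nodes}
For every real $S\ge1$, the BB algorithm visits fewer than $2eK^S$ nonempty prefixes.
\end{rem}

\begin{proof}
For $s,t\ge1$ we have $(1+s/K)(1+t/K)\le(1+1/K)(1+st/K)$, since the two sides differ by $(s-1)(t-1)/K$. Applying this $k-1$ times to a visited prefix $v$ of length $k\ge1$ gives
\[
\frac1{P(v)}\le\prod_{i\le k}\Bigl(1+\frac{K^{[1-z_i]_+}}K\Bigr)
\le\Bigl(1+\frac1K\Bigr)^{k-1}\bigl(1+K^{U(v)-1}\bigr)<2eK^{S-1}.
\]
Prefixes of equal length are disjoint events, and there are $K$ lengths.
\end{proof}

The distribution $P$ appears only in the analysis, so we are free to change it. Clipping its margins halves the exponent in Theorem~\ref{thm:main}, with the same algorithm and the same probability of success.

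\begin{thm}\label{thm:half}
For every real $S\ge1$, the BB algorithm follows fewer than $eK^{S/2}$ paths, and hence visits fewer than $eK^{1+S/2}$ nonempty prefixes.
\end{thm}

\begin{proof}
Let $u_i=\max(-1,\min(1,z_i))$. Since $u_i$ changes sign with $y_i$, the conditional probabilities $1/(1+K^{-u_i})$ define a distribution $Q$ on states. Because $|u_i|\le1$ and $\cosh$ increases on $[0,\infty)$,
\[
1+K^{-u_i}=K^{-u_i/2}\bigl(K^{u_i/2}+K^{-u_i/2}\bigr)
\le K^{-u_i/2}\bigl(K^{1/2}+K^{-1/2}\bigr)
=\Bigl(1+\frac1K\Bigr)K^{(1-u_i)/2}.
\]
Also $1-u_i\le[1-z_i]_+$. Multiplying along a path $v$ gives $1/Q(v)<eK^{S/2}$, and the paths are again disjoint events. Every visited prefix lies on a path, and a path has at most $K$ nonempty prefixes.
\end{proof}

The next remark shows that no bound $O(K^{\alpha S})$ with $\alpha<1/2$ can hold for all $S$.

\begin{rem}\label{rem:lower}
Fix an integer $m\ge1$ and let $S=2m+1$. For all large $K$ there are an LMSBN and a distribution with $\mathcal L(\w)=2$ on which the BB algorithm follows $\Omega(K^m)$ paths before it reaches an optimal state.
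\end{rem}

\begin{proof}
Set $z_i=y_i$ for $i\le K-S$, and $z_i=y_i(1-y_1)/2$ for the last $S$ labels. Let the true label vector always be $(-1,1,\dots,1)$, which has loss $2$. Every state with $y_1=1$ has loss at least $S$. The search tries $y_1=1$ first, and $\UB$ remains $S$ throughout that subtree. It therefore visits all $\binom{K-S-1}{m}$ prefixes of length $K-S$ that begin with $1$ and have exactly $m$ entries $-1$, since their partial loss is $2m<S$. These prefixes lie on distinct paths.
\end{proof}

\section{Related Models}\label{sec:related}

The model, the algorithm, the statement of Theorem~\ref{thm:main} and the use of the Markov inequality are due to \citet{MR10}. A journal article on LMSBNs followed \citep{MR12}; our comparisons refer to the arXiv text. The binomial sum in their proof has order $K^{\lceil S\rceil-1}$ for fixed $S$, which gives $O(K^{\lceil S\rceil})$ prefixes. Remark~\ref{rem:nodes} removes the rounding, and Theorem~\ref{thm:half} has a smaller exponent for every $S>2$. Their Remark~3 also compares the SBN log-loss with the hinge loss, in order to motivate the model. That comparison uses the unscaled weights and has an additive error proportional to $K$, so it would give only an exponential bound on the number of paths. Their generalization bound is a separate result that we neither use nor reprove.

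Bounding a search by the total probability of its leaves is an old idea, closely related to the inequality of \citet{Kraft49}. The closest instance concerns \emph{probabilistic classifier chains}, for which \citet{DWH12} find the most probable label vector in time linear in the reciprocal of its probability. \citet[Theorem~3]{OLLW18} use the same principle to analyze \emph{Levin tree search}, and \citet{SMW26} obtain a similar dependence for sampling-based inference. In those works the algorithm is guided by the probabilities. The BB algorithm sees only hinge losses, and we choose a distribution afterwards to suit it.

Relating the logistic loss to the hinge loss through a temperature is also well known \citep{ZJYH03,ZLDJ12}, and the factor $(1+1/K)^K$ is familiar from biased-coin estimates of binomial tails. Our contribution is the observation that at temperature $1/\ln K$ these ideas reduce the count of Miao and Rao to Equation~\ref{eq:key}, together with the refinements in Section~\ref{sec:tight}.

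\section{Conclusions}

BB inference for LMSBNs is fast because every path it follows is fairly likely under a rescaled copy of the network, and only a few disjoint events can be fairly likely. This proves the guarantee of Miao and Rao for all directed acyclic graphs, weights, data distributions and real cutoffs $S\ge1$. With clipped margins, the same reasoning lowers the number of paths to $O(K^{S/2})$.

\end{document}
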